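# Hyers–Ulam stability of all solutions implies uniqueness for Lipschitz fractional differential quasi-variational inequalities in $\mathbb R^n$ with linear nonlocal conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Caputo equation of order $q\in(0,1]$ in $\mathbb R^n$, with a bounded linear nonlocal condition, coupled to a quasi-variational inequality in a Hilbert space. The right-hand side is globally Lipschitz, and the inequality is assumed to have a single-valued Lipschitz solution map. The time horizon and the size of the nonlocal term are arbitrary. Hyers–Ulam stability of such systems is usually obtained together with uniqueness from a contraction estimate. We prove that it implies uniqueness: if every solution, for every forcing term and every constant in the nonlocal condition, is locally Hyers–Ulam stable, then no choice of these data has two solutions. The stability constants may depend on the solution in any way. Uniqueness also follows if all solutions are isolated and persist under small perturbations, or if the system is generalized Hyers–Ulam stable with one modulus for all data. All three implications are false for static Lipschitz equations. We apply the results to a multi-agent optimization problem and a price control problem.

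## 1 Introduction

A differential variational inequality (DVI) couples a differential equation to a variational inequality that determines its control. Since the work of Pang and Stewart [15], such systems have been used to model contact, networks and dynamic equilibria. Fractional DVIs, which allow memory in the dynamics, were introduced by Ke, Loi and Obukhovskii [11]. In many models the initial state depends on later values of the trajectory. Such a nonlocal condition turns the system into a boundary value problem, and Lipschitz continuity no longer guarantees uniqueness.

Hyers–Ulam (H-U) stability asks that approximate solutions lie near exact ones. Loi and Vu [12] studied uniqueness and H-U stability for DVIs with nonlocal conditions. Wu, Chen, Zhang, Zeng, Huang and Xiao [19] treated a nonlocal fractional differential quasi-variational inequality (NFDQVI) with a strongly pseudomonotone operator. These works give sufficient conditions for both properties. They do not determine how the two properties are related when those conditions fail.

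For static problems, the relation between stability and uniqueness is a central topic of variational analysis. Dontchev and Rockafellar [7] proved that the Aubin property implies local uniqueness for variational inequalities over polyhedra, and that lower semicontinuity suffices in the affine case. Ma and Sun [13] extended the first result to $C^2$-cone reducible sets and showed that it fails for general convex sets. The corresponding regularity notions for differential generalized equations are studied in [5].

H-U stability of an individual solution is a different property, known in that literature as strong metric subregularity [8, 10]. It compares perturbed solutions with one reference solution, and asserts neither their existence nor their uniqueness. By Robinson's theorem [16], every isolated solution of a piecewise affine equation has this property, however many solutions there are. One would therefore not expect it to imply uniqueness. We show that in continuous time it does, once it holds for all solutions.

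We consider the NFDQVI of [19] with a forcing term:

$$
\begin{cases}
{}^C_0\mathrm D^q_s x(s)=f(s,x(s))+g(s,x(s),u(s))+h(s), & s\in I=[0,T],\\
u(s)\in \mathrm{SOL}\big(K(\cdot),G(s,x(s),\cdot)\big), & s\in I,\\
x(0)=\eta+\psi(x).
\end{cases}\tag{1.1}
$$

Here $q\in(0,1]$, $x(s)\in\mathbb R^n$, and $u(s)$ lies in a closed convex subset $\Omega$ of a Hilbert space $\mathcal H$. The map $K:\Omega\to2^\Omega$ has nonempty closed convex values. The set $\mathrm{SOL}(K(\cdot),G(s,x,\cdot))$ consists of all $u\in K(u)$ with

$$
\langle G(s,x,u),v-u\rangle\ge0\quad\text{for all }v\in K(u).\tag{1.2}
$$

We call $p=(\eta,h)$ the *datum*. We assume that $f$ and $g$ are globally Lipschitz in $(x,u)$, that (1.2) has a single-valued solution map which is Lipschitz in $x$, and that $\psi$ is bounded and linear. This covers the following cases.

(i) If $K(u)=\phi(u)+\Omega$ with $\Omega$ a cone, then (1.1) is a fractional differential quasi-complementarity problem.

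(ii) If $q=1$ and $K$ is constant, it is a DVI with linear boundary conditions.

(iii) If $g=0$, it is a Lipschitz ordinary or Caputo system with $n$ arbitrary bounded linear side conditions, for example periodic, multipoint or integral ones. To our knowledge the results are new in this case too, even for $q=1$.

Under these assumptions we prove three main results.

First, *persistence implies uniqueness* (Theorem 3.1). If all solutions, for all data, are isolated and survive small perturbations of the datum, then no datum has two solutions. No estimate and no properness is assumed.

Second, *H-U stability of all solutions implies uniqueness* (Theorem 4.2), with no uniformity in the constants. More precisely, if one datum has two solutions, then there are solutions at which branching occurs, and a Baire generic one among them is not H-U stable (Theorem 4.1). The hypothesis of Theorem 4.2 does not imply the Aubin property (Remark 4.1).

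Third, generalized H-U stability with one modulus for all data implies unique solvability, however slowly the modulus tends to zero (Theorem 4.3). Here the solutions are not assumed to be isolated.

All three statements fail for static equations. The Lipschitz map $\zeta\mapsto\zeta^2/|\zeta|$ of the complex plane, familiar from [1], satisfies the static form of each hypothesis and is two-to-one off the origin.

The difference in continuous time is that oscillating forcing terms replace the right-hand side, in the limit, by its spatial averages. This is the chattering construction of relaxed control [18], and the smoothing effect of averaging along a path is known from regularization by noise [3]. The difficulty is that pointwise stability and persistence do not pass to such limits. We overcome it with a Baire category argument on the branch set, degree theory, and a minimum principle for the determinant of the linearized problem (Lemma 3.4).

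Section 2 gives the definitions and the cited tools. Section 3 characterizes uniqueness, and Section 4 derives it from H-U stability. Section 5 treats the two models of [19], and Section 6 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\|\cdot\|$ for the supremum norm on $I$, and $\mathbb B_r$ for the open ball of radius $r$ about $0$ in $\mathbb R^n$. Data belong to the Banach space $\mathcal P=\mathbb R^n\times C(I,\mathbb R^n)$, with norm $\max\{|\eta|,\|h\|\}$. Let $\mathrm E_q$ be the Mittag-Leffler function, and put

$$
\mathrm I^qh(s)=\frac1{\Gamma(q)}\int_0^s(s-t)^{q-1}h(t)\,dt,\qquad a=\frac{T^q}{\Gamma(q+1)}.
$$

The operator $\mathrm I^q:L^\infty\to C$ has norm $a$ and maps bounded sets to equicontinuous sets. Hence it maps weak* convergent sequences to uniformly convergent ones. If $w\in C^1$, its Caputo derivative $\mathrm D^qw$ is continuous and $w=w(0)+\mathrm I^q\mathrm D^qw$.

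**Definition 2.1.** A *solution for* $p=(\eta,h)$ is a continuous pair $(x,u)$ that satisfies the second line of (1.1) and
$$x=\eta+\psi(x)+\mathrm I^q[f(\cdot,x)+g(\cdot,x,u)+h].$$
An *$\varepsilon$-solution for $p$* is a solution for some datum $p'$ with $\|p'-p\|\le\varepsilon$.

Thus an $\varepsilon$-solution satisfies the differential equation and the nonlocal condition up to $\varepsilon$. Under our hypotheses $x$ determines $u$, so we also call $x$ a solution.

**Definition 2.2.**

(i) Problem (1.1) is *H-U stable at $p$* if there is $c>0$ such that, for every $\varepsilon>0$ and every $\varepsilon$-solution $z$ for $p$, some solution $x$ for $p$ satisfies $\|z-x\|\le c\varepsilon$.

(ii) A solution $x$ for $p$ is *(locally) H-U stable* if there are $c,r>0$ such that $\|z-x\|\le c\varepsilon$ for every $\varepsilon>0$ and every $\varepsilon$-solution $z$ for $p$ with $\|z-x\|\le r$.

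(iii) Problem (1.1) is *uniformly generalized H-U stable* if (i) holds at every $p$ with $c\varepsilon$ replaced by $\theta(\varepsilon)$, where $\theta\in C(\mathbb R_+,\mathbb R_+)$ is independent of $p$ and $\theta(0)=0$.

**Definition 2.3.** Let $x$ be a solution for $p$.

(i) It is *isolated* if it has a neighborhood in $C(I,\mathbb R^n)$ containing no other solution for $p$.

(ii) It is *persistent* if, for each $r>0$, every datum sufficiently near $p$ has a solution within distance $r$ of $x$.

(iii) It is a *branch solution* if there are data $p_j\to p$ with solutions $x_j\ne x_j'$ that both converge to $x$.

**Remark 2.1.** Suppose that $x\mapsto x(0)-\psi(x)$ maps onto $\mathbb R^n$. Adding a function of $C^1$ norm $O(\varepsilon)$ to an $\varepsilon$-solution then removes the error in the nonlocal condition. So Definition 2.2 is unchanged if approximate solutions must satisfy that condition exactly. In [19] they must instead satisfy $z(0)=x(0)$. That leads to an estimate for the initial value problem, which holds at every solution by Lemma 2.1.

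**Lemma 2.1** ([20]). If $v\ge0$ is continuous and $v\le\beta+L\,\mathrm I^qv$ with constants $\beta,L\ge0$, then $v(s)\le\beta\,\mathrm E_q(Ls^q)$.

We use invariance of domain and the standard properties of the Brouwer degree [6]. In particular, the degree is stable under small uniform perturbations, and an injective map on a closed ball has degree $\pm1$ at the image of each interior point.

**Lemma 2.2.** Let $Q:\mathbb R^n\to\mathbb R^n$ be continuous and open.

(i) (Černavskiĭ [4], Väisälä [17].) If the fibers of $Q$ are discrete, there is $\sigma\in\{1,-1\}$ such that $\sigma\deg(Q,\mathbb B,\zeta)>0$ for every ball $\mathbb B$ and every $\zeta\in Q(\mathbb B)\setminus Q(\partial\mathbb B)$.

(ii) (Hirsch [9].) If $Q$ is real analytic, its Jacobian determinant does not change sign.

## 3 The uniqueness of solutions of NFDQVI

Throughout Sections 3 and 4 we assume the following.

- **(H₁)** For each $(s,x)\in I\times\mathbb R^n$, (1.2) has exactly one solution $U(s,x)$. The map $U$ is continuous, and globally Lipschitz in $x$ uniformly in $s$.
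- **(H₂)** The maps $f:I\times\mathbb R^n\to\mathbb R^n$ and $g:I\times\mathbb R^n\times\mathcal H\to\mathbb R^n$ are continuous, and globally Lipschitz in $(x,u)$ uniformly in $s$.
- **(H₃)** The map $\psi:C(I,\mathbb R^n)\to\mathbb R^n$ is bounded and linear.

**Remark 3.1.** By [19, Lemma 3.2], (H₁) holds in the following situation. The map $G$ is $l_G$-Lipschitz, and strongly pseudomonotone in its last argument with constant $\eta_G$ on each $K(u)$. The projection $P_{K(u)}[\varpi]$ is $l_K$-Lipschitz in $u$ for each $\varpi$. Finally,
$$2l_K^2\Big(l_G\sqrt{4l_G^2+2\eta_G^2}+2l_G^2+\eta_G^2\Big)<\eta_G^2 .$$

A *field* is a map $V:I\times\mathbb R^n\to\mathbb R^n$ that is measurable in $s$ and Lipschitz in $x$ uniformly in $s$, with $V(\cdot,0)$ bounded. Let $X[V](\xi)$ be the unique continuous solution of $x=\xi+\mathrm I^qV(\cdot,x)$, given by Picard iteration. Define the shooting map and the translated field by

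$$
S[V](\xi)=\xi-\psi\big(X[V](\xi)\big),\qquad V^w(s,x)=V(s,x+w(s)).
$$

We identify a bounded measurable matrix function $A$ with the field $A(s)x$, and put $d(A)=\det S[A]$.

We write $V_j\to V$ if the fields have a common Lipschitz constant and $V_j(\cdot,x)\to V(\cdot,x)$ weak* in $L^\infty$ for each $x$. A class of fields is *closed* if it contains all such limits of its members.

The field of (1.1) is
$$F(s,x)=f(s,x)+g(s,x,U(s,x)).$$
Write $S_h=S[F+h]$. The solutions for $(\eta,h)$ are exactly the functions $X[F+h](\xi)$ with $S_h(\xi)=\eta$.

**Lemma 3.1.** Let $V$ be a field with Lipschitz constant $L$, and let $M=\mathrm E_q(LT^q)$.

(i) The map $X[V]$ is $M$-Lipschitz. If $V'$ is a field with $|V'-V|\le\beta$ everywhere, then $\|X[V'](\xi)-X[V](\xi)\|\le Ma\beta$ for all $\xi$.

(ii) A sequence of fields with a common Lipschitz constant, uniformly bounded at $x=0$, has a convergent subsequence. If $V_j\to V$, then $V_j^w\to V^w$ for continuous $w$, and $S[V_j]\to S[V]$ locally uniformly.

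(iii) For $w\in C^1(I,\mathbb R^n)$ and bounded measurable $h$,
$$S[V^w+h](\xi)=S[V+h+\mathrm D^qw](\xi+w(0))-w(0)+\psi(w).\tag{3.1}$$

(iv) If $V$ is $C^1$ in $x$, then $S[V]$ is $C^1$ and $\det DS[V](\xi)=d\big(D_xV(\cdot,X[V](\xi))\big)$. The function $d$ is weak* sequentially continuous, and real analytic on finite-dimensional affine subspaces.

**Proof.** For every continuous $y$, Lemma 2.1 gives
$$\|y-X[V](\xi)\|\le M\,\|y-\xi-\mathrm I^qV(\cdot,y)\|.\tag{3.2}$$
This proves (i).

For (ii), take a diagonal subsequence over $x\in\mathbb Q^n$. Weak* limits preserve the Lipschitz inequalities almost everywhere, so the limit extends to a field. If $V_j\to V$ and $y$ is continuous, approximating $y$ uniformly by step functions shows that $V_j(\cdot,y)\to V(\cdot,y)$ weak*. This gives $V_j^w\to V^w$. Applying (3.2) to $V_j$ and $y=X[V](\xi)$ gives pointwise convergence of $S[V_j]$, which is locally uniform by (i).

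For (iii), observe that $X[V^w+h](\xi)+w=X[V+h+\mathrm D^qw](\xi+w(0))$.

For (iv), let $A=D_xV(\cdot,X[V](\xi))$. Apply (3.2) at $\xi+\xi'$ with $y=X[V](\xi)+X[A](\xi')$. By bounded convergence the right side is $o(|\xi'|)$, so $DS[V](\xi)=S[A]$. The continuity assertions follow from (ii). Analyticity follows from the series $X[A](\xi)=\sum_k(\mathrm I^qA)^k\xi$, whose terms are bounded by $|\xi|(\|A\|T^q)^k/\Gamma(kq+1)$. $\square$

**Lemma 3.2.** Let $\mathcal C$ be a closed class of fields, and let $Y\subset\mathbb R^n$ be closed and convex. Suppose that $V^w\in\mathcal C$ for all $w\in C^1(I,Y)$. Let $\mu_s$ be probability measures on $Y$ with finite first moment, depending on $s$ as a step function. Then $\mathcal C$ contains the field $\int V(s,x+v)\,\mu_s(dv)$.

**Proof.** A $Y$-valued step function $w$ is a bounded almost everywhere limit of functions in $C^1(I,Y)$. Hence $V^w\in\mathcal C$ for such $w$.

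Suppose first that $\mu_s$ has the form $\sum_i\lambda_i\delta_{v_i}$, a finite sum, on each interval of constancy. On that interval put $w_j(s)=w(js)$, where $w$ is a $1$-periodic step function equal to $v_i$ on a fraction $\lambda_i$ of its period. The indicator of $\{w_j=v_i\}$ converges weak* to $\lambda_i$. So $V^{w_j}$ converges to the averaged field.

In general, approximate a random vector with law $\mu_s$ in $L^1$ by finitely valued ones in $Y$. The corresponding averaged fields converge uniformly. $\square$

For $\sigma\in\{1,-1\}$, call a field $V$ *$\sigma$-oriented* if
$$\sigma\deg(S[V+h],\mathbb B,\zeta)\ge0\tag{3.3}$$
for all continuous $h$, all balls $\mathbb B$, and all $\zeta$ for which the degree is defined. By Lemma 3.1(ii) and stability of the degree, these fields form a closed class, and (3.3) extends to $h\in L^\infty$. By (3.1), the class is invariant under $V\mapsto V^w$ for $w\in C^1$.

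Let $F_\delta$ be the convolution of $F$ in $x$ with the centered Gaussian density of covariance $\delta^2\,\mathrm{Id}$. Enumerate the rational pairs $(\delta_j,b_j)\in(0,\infty)\times\mathbb R^n$, and set

$$
A_j(s)=D_xF_{\delta_j}(s,b_j),\qquad \mathcal J(s)=\overline{\mathrm{co}}\{A_j(s):j\ge1\},\qquad \mathcal L(s)=\mathrm{span}\{A_j(s)-A_1(s):j\ge1\}.
$$

Let $\mathcal A$ be the set of measurable $A$ with $A(s)\in\mathcal J(s)$ almost everywhere. Let $\mathcal A^\circ$ consist of those with $A(s)$ in the relative interior of $\mathcal J(s)$ almost everywhere.

By continuity, $\mathcal J(s)$ contains every $D_xF_\delta(s,x)$. Hence it contains $D_xF(s,x)$ for almost every $x$. Moreover,

$$
\text{an average of }D_xF(s,\cdot)\text{ against an everywhere positive density lies in the relative interior of }\mathcal J(s).\tag{3.4}
$$

Indeed, suppose a linear functional attains its maximum over $\mathcal J(s)$ at such an average. Then it equals that maximum at $D_xF(s,x)$ for almost every $x$, so it is constant on $\mathcal J(s)$.

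**Lemma 3.3.** If $F$ is $\sigma$-oriented, then $\sigma d\ge0$ on $\mathcal A$.

**Proof.** Let $j(\cdot)$ be a step function with positive integer values. By Lemma 3.2, the field $V(s,x)=F_{\delta_{j(s)}}(s,x+b_{j(s)})$ is $\sigma$-oriented. For $h=-V(\cdot,0)$ we have $X[V+h](0)=0$. The Jacobian determinant of $S[V+h]$ at $0$ is therefore $d(A)$, where $A(s)=A_{j(s)}(s)$. Thus (3.3) gives $\sigma d(A)\ge0$.

Let $\mathcal A'$ be the weak* closure of the set of these $A$. The weak* topology is metrizable on bounded sets, so $\sigma d\ge0$ on $\mathcal A'$. Rapid alternation between two step functions shows that $\mathcal A'$ is closed under midpoints, hence convex. For every integrable matrix function $C$ and every $A\in\mathcal A$,

$$
\sup_{j(\cdot)}\int_I\langle C(s),A_{j(s)}(s)\rangle\,ds=\int_I\sup_j\langle C(s),A_j(s)\rangle\,ds\ge\int_I\langle C,A\rangle\,ds.
$$

The equality follows by approximating finite measurable partitions with finite unions of intervals. By the separation theorem, $\mathcal A\subset\mathcal A'$. $\square$

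The next lemma is a minimum principle for $d$. It uses the global Lipschitz condition through the fact that differences of translates of $F$ are bounded.

**Lemma 3.4.** If $\sigma d\ge0$ on $\mathcal A$ and $d$ does not vanish identically on $\mathcal A$, then $d$ has no zero in $\mathcal A^\circ$.

**Proof.** Suppose that $A_0\in\mathcal A^\circ$ and $d(A_0)=0$. Choose $\xi_1\ne0$ with $S[A_0]\xi_1=0$, and put $y=X[A_0](\xi_1)$. Choose $A_*\in\mathcal A$ with $d(A_*)\ne0$. We construct an oriented shooting map of degree $\pm1$ with two nondegenerate zeros. The proof has three steps.

**Step 1.** *A bounded perturbation.* Let $I_m$ be the set of $s$ with the following two properties:

- $A_0(s)+C\in\mathcal J(s)$ for all $C\in\mathcal L(s)$ with $|C|\le1/m$;
- $A_*(s)-A_0(s)=\sum_{j\le m}\beta_j(s)(A_j(s)-A_1(s))$ for some $\beta(s)\in\mathbb R^m$ with $|\beta(s)|\le m$.

Take $\beta(s)$ of least norm. Then $I_m$ and $\beta$ are measurable. Indeed, the first property can be tested on countably many linear functionals, and least-norm solutions of linear systems depend measurably on the coefficients.

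The sets $I_m$ increase to a set of full measure. By continuity of $d$, we can fix $m$ so that $B=\mathbf 1_{I_m}(A_*-A_0)$ satisfies $d(A_0+B)\ne0$. Put

$$
\varphi(s,x)=\mathbf 1_{I_m}(s)\sum_{j\le m}\beta_j(s)\big[F_{\delta_j}(s,x+b_j)-F_{\delta_1}(s,x+b_1)\big].
$$

If $L$ is a Lipschitz constant of $F$, then $|F_\delta(s,x+b)-F(s,x)|\le L(|b|+\delta\sqrt n)$. So $\varphi$ is a bounded field. It is $C^1$ in $x$, with $D_x\varphi(s,x)\in\mathcal L(s)$ and $D_x\varphi(\cdot,0)=B$.

**Step 2.** *Nondegeneracy at $0$, at $y$ and at infinity.* Let $\mathcal W$ be the vector space of fields $\chi$ that are $C^1$ in $x$, vanish for $s\notin I_m$, and satisfy

$$
D_x\chi(s,x)\in\mathcal L(s),\qquad \chi(s,0)=\chi(s,y(s))=0,\qquad \sup_{s,x}|\chi(s,x)-\chi_\infty(s)x|<\infty
$$

for some bounded measurable matrix function $\chi_\infty$, which is necessarily unique. Define three linear maps on $\mathcal W$:
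$$\ell_0\chi=D_x\chi(\cdot,0),\qquad \ell_1\chi=D_x\chi(\cdot,y),\qquad \ell_\infty\chi=\chi_\infty.$$
We claim that none of the three functions $\chi\mapsto d(A_0+\ell_i\chi)$ vanishes identically.

For $t>0$ put

$$
\varphi_t(s,x)=t\,[\varphi(s,x/t)-\varphi(s,0)],\qquad B_t(s)=\int_0^1D_x\varphi(s,\tau y(s)/t)\,d\tau\in\mathcal L(s).
$$

Then $\varphi_t(s,y(s))=B_t(s)y(s)$. Hence $\chi=B_tx-\varphi_t$ belongs to $\mathcal W$, and $\ell_\infty\chi=B_t$ converges boundedly to $B$ as $t\to\infty$. This proves the claim for $\ell_\infty$.

Next let $C_t(s)$ be the element of least norm in $\mathcal L(s)$ with $C_t(s)y(s)=\varphi_t(s,y(s))$. It is measurable, and $|C_t|\le|B_t|$. For fixed $s$ it depends linearly on the right-hand side, which is $O(t)$. Thus $C_t\to0$ boundedly as $t\to0$. The field $\chi=\varphi_t-C_tx$ belongs to $\mathcal W$, and $\ell_0\chi=B-C_t\to B$. This proves the claim for $\ell_0$.

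Finally, if $\chi\in\mathcal W$, then $\tilde\chi(s,x)=-\chi(s,y(s)-x)$ belongs to $\mathcal W$, and $\ell_1\tilde\chi=\ell_0\chi$. This proves the claim for $\ell_1$.

On the span of the three fields just found, the three functions are analytic and not identically zero. So their product is nonzero at points arbitrarily near $0$. We obtain $\chi\in\mathcal W$ with $|D_x\chi|\le1/m$ and $d(A_0+\ell_i\chi)\ne0$ for $i=0,1,\infty$.

**Step 3.** *A degree count.* Let $V=A_0x+\chi$. For almost every $s$ we have $D_xV(s,x)\in\mathcal J(s)$ for all $x$. Hence $\sigma\det DS[V]\ge0$ everywhere.

Since $X[V](0)=0$ and $X[V](\xi_1)=y$, both $0$ and $\xi_1$ are zeros of $S[V]$. By Step 2 they are nondegenerate. By Sard's theorem and the inverse function theorem, some regular value near $0$ has at least two preimages. Every preimage contributes $\sigma$ to the degree, so the degree on large balls has absolute value at least $2$.

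On the other hand, by Lemma 3.1(i), $S[V]$ differs by a bounded map from the invertible linear map $S[A_0+\chi_\infty]$. Its degree on large balls is therefore $\pm1$, a contradiction. $\square$

**Lemma 3.5.** If $F$ is $\sigma$-oriented and $S_h$ is open, then $S_h$ is injective.

**Proof.** Otherwise there are two disjoint open sets whose images meet in a nonempty open set. By Rademacher's theorem and the area formula, the Lipschitz map $S_h$ sends the set of points where it lacks an invertible derivative to a null set. So some $\zeta$ has two distinct preimages at which $S_h$ has an invertible derivative. On small disjoint balls around them, the degree at $\zeta$ is nonzero.

For small $\delta$ the same holds for $S[F_\delta+h]$. Its Jacobian determinant is then not identically zero, so $d\not\equiv0$ on $\mathcal A$. It also takes the value $\zeta$ at two points $\xi\ne\xi'$. Let $x,x'$ be the corresponding trajectories of $F_\delta+h$, and put
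$$A_0(s)=\int_0^1D_xF_\delta\big(s,x(s)+\tau(x'(s)-x(s))\big)\,d\tau.$$
Then $x'-x=X[A_0](\xi'-\xi)$ and $S[A_0](\xi'-\xi)=0$, so $d(A_0)=0$. But $A_0\in\mathcal A^\circ$ by (3.4). This contradicts Lemmas 3.3 and 3.4. $\square$

**Theorem 3.1.** Under (H₁)–(H₃), the following are equivalent.

(a) Every datum has at most one solution.

(b) There is no branch solution.

(c) Every solution, for every datum, is isolated and persistent.

**Proof.** Clearly (a) implies (b).

Assume (b). Each $S_h$ is then locally injective, so solutions are isolated. The degree of $S_h$ at $S_h(\xi)$ is $\pm1$ on all small balls around $\xi$. Stability of the degree and Lemma 3.1(i) give persistence.

Assume (c). Then each $S_h$ is open with discrete fibers, and Lemma 2.2(i) assigns to it a sign $\sigma(h)$. A nonzero degree survives small changes of $h$. Hence $\sigma(h)$ is locally constant, and therefore constant. So $F$ is $\sigma$-oriented, and Lemma 3.5 gives (a). $\square$

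**Corollary 3.1.** Assume (H₁)–(H₃), and let $F$ be $C^1$ in $x$. Suppose that, for each solution $x$ of each datum, the linear problem
$$y=\psi(y)+\mathrm I^q[D_xF(\cdot,x)y]$$
has only the zero solution. Then every datum has at most one solution.

**Proof.** Each $S_h$ is a local diffeomorphism. So (c) holds, as in the proof that (b) implies (c). $\square$

Unlike Hadamard's global inversion theorem, this corollary needs no bound on the inverses of the linearizations.

## 4 The Hyers–Ulam stability of NFDQVI

We first express stability of a solution through the shooting map.

**Lemma 4.1.** The solution $x=X[F+h](b)$ is H-U stable if and only if there is an integer $k\ge1$ such that
$$|\xi-b|\le k\,|S_h(\xi)-S_h(b)|\quad\text{whenever }|\xi-b|<1/k.\tag{4.1}$$

**Proof.** For necessity, apply Definition 2.2(ii) to $z=X[F+h](\xi)$. Conversely, let $z$ be an $\varepsilon$-solution with $\|z-x\|<1/k$, and put $\xi=z(0)$. Lemma 3.1(i) gives
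$$|S_h(\xi)-S_h(b)|\le(1+\|\psi\|Ma)\varepsilon,\qquad \|z-x\|\le M|\xi-b|+Ma\varepsilon.$$
Now use (4.1). $\square$

We also need a topological lemma.

**Lemma 4.2.** Let $W,\Delta\subset\mathbb R^n$ be connected open sets, and let $Q:W\to\Delta$ be continuous and proper, of degree $\pm1$. Let $Z$ be relatively closed in $W$. Suppose that $Q$ is locally injective on $W\setminus Z$, and that $Q^{-1}(Q(b))=\{b\}$ for every $b\in Z$. Then $Q$ is injective.

**Proof.** The set $Z'=Q(Z)$ is closed in $\Delta$. The map $Q$ restricts to a homeomorphism $Z\to Z'$ and to a proper local homeomorphism $W\setminus Z\to\Delta\setminus Z'$.

We use integral Alexander–Spanier cohomology with compact supports [2, 14]. The map $Q^*$ sends the exact sequence
$$H_c^{n-1}(Z')\to H_c^n(\Delta\setminus Z')\to H_c^n(\Delta)\to H_c^n(Z')$$
to the corresponding sequence for $(W,Z)$. It is an isomorphism on the first and last terms. It is an isomorphism on the third term because the degree is $\pm1$. By the four lemma, it is onto $H_c^n(W\setminus Z)$.

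The group $H_c^n$ of an open subset of $\mathbb R^n$ is free abelian on its components. Each component $O$ of $W\setminus Z$ covers one component $O'$ of $\Delta\setminus Z'$, with a finite number $m_O$ of sheets and with constant orientation. Hence the coefficient of $O$ in $Q^*\alpha$ is $\pm m_O$ times the coefficient of $O'$ in $\alpha$. Surjectivity forces every $m_O$ to be $1$, and forces $O\mapsto O'$ to be injective. So $Q$ is injective on $W\setminus Z$, and therefore on $W$. $\square$

Identify a solution $x$ for $(\eta,h)$ with the point $(x(0),h)$ of $\mathbb R^n\times C(I,\mathbb R^n)$. The branch solutions then form the set $\mathcal B$ of points at which $(\xi,h)\mapsto(S_h(\xi),h)$ is not locally injective. This set is closed, so it is a complete metric space.

**Theorem 4.1.** Under (H₁)–(H₃), the branch solutions that are not H-U stable form a dense $G_\delta$ subset of $\mathcal B$.

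**Proof.** Let $\mathcal B_k$ be the set of $(b,h)\in\mathcal B$ that satisfy (4.1). It is closed. By Lemma 4.1 and Baire's theorem, it suffices to show that each $\mathcal B_k$ has empty interior in $\mathcal B$.

Suppose that $(\xi_*,h_*)$ is an interior point, with trajectory $x_*$. Replacing $F$ by $F(s,x_*(s)+x)-F(s,x_*(s))$ only translates the arguments and values of the shooting maps. So we may assume that $(\xi_*,h_*)=(0,0)$ and $F(\cdot,0)=0$. Then there is $r\in(0,1/(2k))$ such that

$$
|\xi-b|\le k\,|S_h(\xi)-S_h(b)|\quad\text{if }(b,h)\in\mathcal B\text{ and }|b|,|\xi|,\|h\|\le r.\tag{4.2}
$$

In particular, $|S_0(\xi)|\ge|\xi|/k$ on $\overline{\mathbb B}_r$. Let $\nu=\deg(S_0,\mathbb B_r,0)$. We show that $\nu=\pm1$, and then that $(0,0)\notin\mathcal B$.

**Step 1.** *Rescaling.* Put $H_j(s,x)=jF(s,x/j)$, so that $S[H_j+h](\xi)=jS_{h/j}(\xi/j)$. Along a subsequence, which we fix, $H_j\to H$. Hence

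$$
S[H](0)=0,\qquad |S[H](\xi)|\ge|\xi|/k,\qquad \deg(S[H],\mathbb B_\rho,0)=\nu\tag{4.3}
$$

for all $\xi$ and all $\rho>0$. With $L$ a Lipschitz constant of $F$, set

$$
c_0=\|\psi\|MaL+1,\quad R_1=3kc_0,\quad \rho_1=\max_{\overline{\mathbb B}_{R_1}}|S[H]|+2c_0,\quad R=k(\rho_1+2c_0)>R_1.
$$

Fix $w\in C^1(I,\overline{\mathbb B}_1)$ and let $Q_j=S[H_j^w]$. By Lemma 3.1(i) and (ii), for large $j$,
$$|Q_j-S[H]|\le c_0\quad\text{on }\overline{\mathbb B}_R.\tag{4.4}$$

**Step 2.** *If $\nu\ne\pm1$, then $Q_j$ is not locally injective on $\mathbb B_R$ for large $j$.* By (4.3) and (4.4), we have $|Q_j|<\rho_1$ on $\overline{\mathbb B}_{R_1}$ and $|Q_j|>\rho_1$ on $\partial\mathbb B_R$. So
$$Q_j:\mathbb B_R\cap Q_j^{-1}(\mathbb B_{\rho_1})\to\mathbb B_{\rho_1}$$
is proper. If it were locally injective, it would be a covering of a ball. It would then be injective on each component, and in particular on $\overline{\mathbb B}_{R_1}$. This gives $\deg(Q_j-Q_j(0),\mathbb B_{R_1},0)=\pm1$.

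But $|Q_j-Q_j(0)-S[H]|\le2c_0<|S[H]|$ on $\partial\mathbb B_{R_1}$. So this degree equals $\nu$, which proves the assertion.

**Step 3.** *We have $\nu=\pm1$.* Suppose not. By Step 2, $Q_j$ fails to be locally injective at some $b_j\in\mathbb B_R$. By (3.1),

$$
Q_j(\xi)=j\,S_{h_j}\Big(\frac{\xi+w(0)}j\Big)-w(0)+\psi(w),\qquad h_j=\frac{\mathrm D^qw}{j}.
$$

Thus $((b_j+w(0))/j,\,h_j)$ belongs to $\mathcal B$, and it tends to $(0,0)$. For large $j$, (4.2) gives
$$|\xi-b_j|\le k\,|Q_j(\xi)-Q_j(b_j)|\quad\text{if }|\xi+w(0)|\le jr.$$

Let $\mathcal C$ be the class of fields $V$ for which some $b\in\overline{\mathbb B}_R$ satisfies
$$|\xi-b|\le k\,|S[V](\xi)-S[V](b)|\quad\text{for all }\xi\in\mathbb R^n.\tag{4.5}$$
This class is closed, by Lemma 3.1(ii) and compactness of $\overline{\mathbb B}_R$. Letting $j\to\infty$ shows in the same way that $H^w\in\mathcal C$.

The constants $k$ and $R$ do not depend on $w$. Let $V$ be the convolution of $H$ in $x$ with a smooth probability density supported in $\overline{\mathbb B}_1$. By Lemma 3.2, $V\in\mathcal C$.

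Now $S[V]$ is $C^1$. By (4.5), its derivative at $b$ is invertible, and $b$ is the only preimage of $S[V](b)$. So its degree at that value is $\pm1$ on large balls. But $|S[V]-S[H]|\le c_0$ everywhere, so (4.3) shows that this degree is $\nu$. This contradiction proves that $\nu=\pm1$.

**Step 4.** *The point $(0,0)$ is not in $\mathcal B$.* Let $\varepsilon=r/(4k)$, and choose $r'\in(0,r)$ with $|S_0|<\varepsilon$ on $\overline{\mathbb B}_{r'}$. Then $r'/k<\varepsilon$. Take any $h$ so small that $\|h\|\le r$ and $|S_h-S_0|<r'/k$ everywhere.

We have $|S_h|<2\varepsilon$ on $\overline{\mathbb B}_{r'}$ and $|S_h|>3\varepsilon$ on $\partial\mathbb B_r$. Moreover, all zeros of $S_h$ in $\overline{\mathbb B}_r$ lie in $\mathbb B_{r'}$. Let $W$ be the component of $\mathbb B_r\cap S_h^{-1}(\mathbb B_{2\varepsilon})$ that contains $\overline{\mathbb B}_{r'}$. Then $S_h:W\to\mathbb B_{2\varepsilon}$ is proper, of degree $\nu=\pm1$.

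Let $Z=\{b\in W:(b,h)\in\mathcal B\}$. The map $S_h$ is locally injective off $Z$. By (4.2), each point of $Z$ is the only preimage in $W$ of its image. Lemma 4.2 shows that $S_h$ is injective on $W$.

So $S_h$ is injective on $\mathbb B_{r'}$ for all small $h$. This contradicts $(0,0)\in\mathcal B$. $\square$

We can now prove the main result.

**Theorem 4.2.** Assume (H₁)–(H₃). Suppose that every solution, for every datum, is H-U stable, with constants that may depend on the solution. Then every datum has at most one solution. The solvable data form an open set, on which the solution depends continuously on the datum. If in addition (1.1) is H-U stable at one datum, then every datum is solvable.

**Proof.** Theorem 4.1 forces $\mathcal B=\emptyset$. Theorem 3.1 then gives uniqueness and persistence, which imply openness and continuity.

Suppose that (1.1) is H-U stable at $(\eta,h)$. This datum then has a solution, and it is unique. Let $\xi_0$ be its initial value. Stability gives $|\xi-\xi_0|\le c\,|S_h(\xi)-\eta|$ for all $\xi$. Every $S_{h'}$ differs from $S_h$ by a bounded map, so it is proper. Its range is both open and closed, and hence equals $\mathbb R^n$. $\square$

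**Corollary 4.1.** Assume (H₁)–(H₃). If (1.1) is H-U stable at every solvable datum and all its solutions are isolated, then every datum has at most one solution.

**Proof.** Let $x$ be the only solution for $p$ within distance $2r$ of itself, and let $c$ be the stability constant at $p$. Let $z$ be an $\varepsilon$-solution with $\|z-x\|\le r$. If $c\varepsilon\le r$, the solution within $c\varepsilon$ of $z$ must be $x$. If $c\varepsilon>r$, then $\|z-x\|\le c\varepsilon$ trivially. So $x$ is H-U stable, and Theorem 4.2 applies. $\square$

When the stability is uniform in the datum, neither isolatedness nor a linear estimate is needed.

**Theorem 4.3.** Assume (H₁)–(H₃). If (1.1) is uniformly generalized H-U stable, then every datum has exactly one solution.

**Proof.** Let $\mathcal C$ be the class of fields $V$ with the following property: for all continuous $h$ and all $\xi,\zeta\in\mathbb R^n$, there is $\xi'$ with
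$$S[V+h](\xi')=\zeta,\qquad |\xi'-\xi|\le\theta\big(|\zeta-S[V+h](\xi)|\big).$$
For $V\in\mathcal C$, each $S[V+h]$ is open and onto. By hypothesis, $F\in\mathcal C$. The class is closed by Lemma 3.1(ii), and it contains every $F^w$ with $w\in C^1$ by (3.1). Lemma 3.2 gives $F_\delta\in\mathcal C$.

We check that $S[F_\delta+h]$ is real analytic. The Gaussian convolution extends $F_\delta(s,\cdot)$ holomorphically to $\mathbb C^n$. On the strip $|\mathrm{Im}\,x|\le\delta$ the extension is $2L$-Lipschitz, because the modulus of the Gaussian kernel grows there by a factor of at most $\sqrt e$. In particular, $|\mathrm{Im}\,F_\delta(s,x)|\le2L|\mathrm{Im}\,x|$ on the strip.

Let $|\mathrm{Im}\,\xi|<\delta/\mathrm E_q(2LT^q)$. By induction, the Picard iterates have imaginary part at most $|\mathrm{Im}\,\xi|\,\mathrm E_q(2Ls^q)$, so they remain in the strip. They are holomorphic in $\xi$ and converge locally uniformly. This proves analyticity.

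By Lemma 2.2(ii), the Jacobian determinant of $S[F_\delta+h]$ does not change sign. By openness and Sard's theorem, it is not identically zero. Its sign is therefore locally constant in $h$, and hence constant. So each $F_\delta$ is $\sigma$-oriented for some $\sigma$. One sign occurs along a sequence $\delta\to0$, so $F$ is $\sigma$-oriented for that sign. By Lemma 3.5, every $S_h$ is injective. $\square$

**Remark 4.1.** One family of examples shows the role of the hypotheses. Take $x=(x_1,x_2)$, $g=0$, $f(s,x)=(0,\Phi(x_1))$ and $\psi(x)=(x_1(0)-x_2(T),0)$. With $w=\mathrm I^qh_1$, problem (1.1) reduces to the following equation for $t=x_1(0)$:
$$\Phi_w(t):=\mathrm I^q[\Phi(t+w)](T)=\eta_1-\eta_2-\mathrm I^qh_2(T).$$

(i) Let $\Phi(t)=\sqrt{1+t^2}$. Then $\Phi_w''>0$, so every solution satisfies Definition 2.2(ii) with $c\sqrt\varepsilon$ in place of $c\varepsilon$. Some data have two solutions. Thus a square-root estimate does not suffice in Theorem 4.2.

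(ii) Let $\Phi=0$. The problem is H-U stable at every solvable datum, and each such datum has infinitely many solutions. Thus isolatedness is needed in Corollary 4.1.

(iii) Let $\Phi(t)=t^2$ on $\mathbb C$. Then $\Phi_w$ is a quadratic polynomial. All solutions are isolated and persistent, and in general there are two. Thus Theorem 3.1 fails for locally Lipschitz $f$.

(iv) Let $\Phi$ be the backward shift on $\ell^2$. The problem satisfies Definition 2.2(iii) with a linear $\theta$, and solutions are not unique. Thus Theorem 4.3 fails for an infinite-dimensional state.

(v) Let $\Phi(t)=\int_0^t\big(1+\sin(1/v)+\min\{|v|,1\}\big)\,dv$. This Lipschitz function is differentiable everywhere, with $\Phi'>0$ and $\liminf_{t\to0}\Phi'(t)=0$. By dominated convergence, $\Phi_w'>0$ everywhere, so all solutions are H-U stable by Lemma 4.1. But the inverse of $\Phi_0=a\Phi$ is not Lipschitz near $0$. Thus the hypothesis of Theorem 4.2 does not imply the Aubin property, and its conclusion cannot be improved to local Lipschitz dependence.

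## 5 Applications

### 5.1 A multi-agent optimization problem

In the model of [19, Section 5.1], agent $j$ chooses $u_j(s)\in K_j(u_{-j}(s))$ to minimize a cost $\Theta_j(x(s),u(s))$ that is convex and continuously differentiable in $u_j$. Its state satisfies

$$
{}^C_0\mathrm D_s^qx_j=f_j(s,x_j)+g_j(s,x_j,u_j)+h_j,\qquad x_j(0)=\eta_j+\frac{a_j}T\int_0^Tx_j(s)\,ds,
$$

where we have added an external input $h_j$. The equilibria are the solutions of (1.1) with $G=(\partial_{u_j}\Theta_j)_j$ and $K(u)=\prod_jK_j(u_{-j})$. The next result shows that multiple equilibria always lead to unbounded sensitivity at some datum.

**Theorem 5.1.** Let (H₁) and (H₂) hold, with arbitrary $T$ and $a_j$. Suppose that some datum has two equilibria. Then there are a datum $p$ with an equilibrium $x$, and data $p^k$ with equilibria $x^k\ne x$, such that
$$x^k\to x,\qquad \frac{\|p^k-p\|}{\|x^k-x\|}\to0.$$

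**Proof.** By Theorem 4.2, some equilibrium is not H-U stable. Negate Definition 2.2(ii) with $c=k$ and $r=1/k$. $\square$

**Remark 5.1.** Multiple equilibria occur even when $0<|a_j|<1$. Take one agent with
$$\Theta=\tfrac12(u-x)^2,\quad K=[1,3],\quad f=0,\quad g=\lambda(u-2),\quad a_1=\tfrac12 .$$
Then $S_0(2)=1$ and $S_0(\xi)=\xi/2+O(1)$. Also $S_0'(2)=1-\psi(\mathrm E_q(\lambda s^q))$, which is negative for large $\lambda$. So the datum $(1,0)$ has at least three solutions. The same computation applies to $\psi(x)=\frac12x(t_1)$ with $t_1>0$.

Hence the uniqueness statements of [19, Theorems 5.2 and 5.5] need a further assumption. Their proofs choose the Bielecki weight small, whereas the contraction argument they invoke needs it large.

### 5.2 A price control problem

In the model of [19, Section 5.2], $u$ is a vector of prices, each confined to an interval that depends on the other prices. The map $G$ is supply minus demand, $x$ is an outside force, and $\psi(x)=\sum_i\iota_ix(t_i)$.

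Suppose that $x$ is scalar. Suppose also that $f$, $g$, $G$ and the price bounds are affine and independent of time, and that (H₁) holds. The graph of $U$ is then a finite union of polyhedra, so $F$ is piecewise affine. Let $\lambda_-$ and $\lambda_+$ be its least and greatest slopes, and put
$$\omega(\lambda)=\sum_i\iota_i\,\mathrm E_q(\lambda t_i^q).$$

**Theorem 5.2.** In this setting, let all $\iota_i\ge0$. Then every solution, for every datum, is H-U stable if and only if $1\notin[\omega(\lambda_-),\omega(\lambda_+)]$.

**Proof.** Each difference quotient of $S_h$ equals $1-\psi(y)$, where $y=X[A](1)$ for a measurable $A$ with $\lambda_-\le A\le\lambda_+$. For real $\lambda$, variation of constants gives

$$
y=\mathrm E_q(\lambda s^q)+e_\lambda*\big((A-\lambda)y\big),\qquad e_\lambda(s)=s^{q-1}\mathrm E_{q,q}(\lambda s^q).
$$

Both $\mathrm E_q$ and the two-parameter Mittag-Leffler function $\mathrm E_{q,q}$ are positive on $\mathbb R$ for $0<q\le1$. Iterating with $\lambda=\lambda_-$ gives $y\ge\mathrm E_q(\lambda_-s^q)>0$. Taking $\lambda=\lambda_+$ then gives $y\le\mathrm E_q(\lambda_+s^q)$. So $\psi(y)\in[\omega(\lambda_-),\omega(\lambda_+)]$. If this interval omits $1$, Lemma 4.1 gives stability.

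Conversely, suppose all solutions are H-U stable. By Theorem 4.2, every $S_h$ is strictly monotone. By continuity in $h$, the direction of monotonicity is the same for all $h$. Choose $\xi$ in the interior of a piece of $F$ with slope $\lambda_\pm$, and let $h=-F(\xi)$. Near $\xi$, the map $S_h$ is affine with slope $1-\omega(\lambda_\pm)$. These two slopes must therefore be nonzero and of the same sign. $\square$

## 6 Conclusions

We considered NFDQVIs with a finite-dimensional state, a bounded linear nonlocal condition and globally Lipschitz reduced dynamics. For these systems, stability and uniqueness are not independent. Two solutions for a single datum force some solution to be H-U unstable, force some solution to be nonisolated or nonpersistent, and rule out every modulus of stability common to all data.

Two questions are left open. We do not know whether isolatedness can be dropped from Theorem 3.1(c), or from Corollary 4.1 when every datum is solvable. We also do not know whether the results extend to an infinite-dimensional state when $\psi$ is compact.
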